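# The Number of Optimal Solutions of a Pair of Dual Linear Programming Problems Needed to Recover the Constraint Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program has the constraint matrix $[A\ \ I]$, where $A$ is an unknown $m\times n$ matrix, $2\le m\le n$. The entries of $A$ lie in $(0,1)$, and all maximal minors of $[A\ \ I]$ exceed a known $\delta>0$ in modulus. An experiment chooses the right-hand side and the objective and returns an exact basic pair of primal and dual optimal solutions. We ask how many experiments determine $A$. If only one of the two solutions is observed, the answer is $n$. If both are observed, almost every matrix requires at least $\max\{m,\lceil\rho\rceil\}$ experiments, where $\rho=mn/(2m-1)$, and this many suffice when a close enough approximation to $A$ is given. Without an approximation, and for small enough $\delta$, deterministic strategies need $\rho+\Theta(\min\{n,\ln(1/\delta)\})$ experiments, a number that reaches exactly $n$ as $\delta$ decreases. Randomized strategies need only $(1+o(1))\rho$ experiments in expectation as $n/m\to\infty$, uniformly in $m$ and $\delta$.

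**Keywords:** dual linear programs, inverse linear programming, matrix recovery, query complexity.

## 1 Introduction

Let $2\le m\le n$ and $N=n+m$. With a matrix $A\in\mathbb R^{m\times n}$ we associate $\bar A=[A\ \ I]$ and the dual linear programs (LP)
$$L(b,c):\ \bar Ax=b,\ x\ge0,\ c^{\mathrm T}x\to\max,\qquad L^*(b,c):\ u^{\mathrm T}\bar A\ge c^{\mathrm T},\ u^{\mathrm T}b\to\min .$$
The columns $a_1,\dots,a_N$ of $\bar A$ are identified with their indices, and the last $m$ are called unit columns. For a set $J$ of columns, $\bar A_J$ is the corresponding submatrix, and $\operatorname{span}J$ and $\operatorname{cone}J$ are the linear and conic hulls. The vector of ones is $\mathbf 1$.

For $0<\delta<1$, let $\mathcal A_\delta$ be the set of matrices $A$ with entries in $(0,1)$ for which every $m\times m$ minor of $\bar A$ exceeds $\delta$ in modulus. This set is open, and we assume that it is nonempty. Almost every matrix with entries in $(0,1)$ belongs to some $\mathcal A_\delta$.

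An **experiment** is a choice of $b\ge0$ and $c\in\mathbb R^N$. The feasible set of $L(b,c)$ is nonempty and bounded, so there are a set $B$ of $m$ columns and vectors $x,u$ such that
$$\bar A_Bx_B=b,\quad x_B\ge0,\quad x_j=0\ (j\notin B),\qquad u^{\mathrm T}\bar A_B=c_B^{\mathrm T},\quad u^{\mathrm T}\bar A\ge c^{\mathrm T}.\tag{1}$$
The experiment returns a **report** $(B,x,u)$. If there are several optimal bases $B$, any of them may be reported. A matrix **agrees** with a report if it satisfies (1).

Erokhin, Krasnikov, Volkov and Khvostov [1] consider the matrices for which one prespecified pair $x,u$ is optimal, and give a formula for the one nearest to a given matrix. We ask how many optimal pairs it takes to leave a single matrix.

**Problem $I(m,n,\delta)$.** The numbers $m,n,\delta$ are known, and $A\in\mathcal A_\delta$ is unknown. Perform as few experiments as possible so that no other matrix of $\mathcal A_\delta$ agrees with all the reports.

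A **strategy** chooses each experiment as a Borel function of the earlier reports and, if it is randomized, of a random seed. Arithmetic is exact, and only experiments are counted. Let $k_{\det}$ be the least number of experiments within which some deterministic strategy recovers almost every $A\in\mathcal A_\delta$, whichever optimal bases are reported. Let $k_{\rm rand}$ be the infimum, over randomized strategies, of the expected number of experiments in the worst case over all $A\in\mathcal A_\delta$ and all rules for choosing optimal bases. Put
$$\rho=\frac{mn}{2m-1}.$$

One experiment recovers any chosen column $a_j$. Take $b=\mathbf 1$ and $c_j=1$, with $c$ equal to $0$ on the unit columns and to $-1$ elsewhere. Then $x_j>0$, the other columns of $A$ are unused, and $\bar Ax=b$ gives $a_j$. We call this **measuring** the column. Thus $n$ experiments always suffice.

**Theorem 1.** *The following statements hold, with absolute constants in $O$ and $\Theta$.*

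1) *For almost every $A\in\mathcal A_\delta$, any given strategy needs at least $\max\{m,\lceil\rho\rceil\}$ experiments with probability one. This many experiments, fixed in advance, suffice in a small enough neighbourhood of any given matrix of $\mathcal A_\delta$.*

2) *If $\delta\le N^{-6m^2}$, then $k_{\det}=\rho+\Theta(\min\{n,\ln(1/\delta)\})$. If $\delta\le 11^{-n}N^{-3m^2}$, then $k_{\det}=n$.*

3) *For every $\delta$,*
$$\rho\le k_{\rm rand}\le\rho+O\Big(\min\Big\{m^3\ln^2n,\ \frac nm+m\ln\frac{2n}m\Big\}\Big).$$
*In particular, $k_{\rm rand}/\rho\to1$ as $n/m\to\infty$, uniformly in $m$ and $\delta$.*

The system $Ax=b$, $u^{\mathrm T}A=v^{\mathrm T}$ was solved for the matrix in [2]. Papers [1, 3] apply this solution to LP with one prespecified optimal pair. The compatibility condition $u^{\mathrm T}b=v^{\mathrm T}x$ in these works explains why a report carries at most $2m-1$ independent equations.

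In [4–6], constraint coefficients are estimated from observed primal decisions. The closest work in terms of data is [7], where the constraints of an electricity market are recovered from market outcomes that include shadow prices. In these papers the observations are given rather than chosen.

Paper [8] bounds the number of mistakes made in predicting the solutions of an unknown LP, and [9] solves an unknown LP from the indices of violated constraints. Recovery of a matrix from chosen products $Ax$ and $A^{\mathrm T}u$ is studied in [10], and substitution between the two kinds of products is used for sparse Jacobians in [11]. In our problem the vectors $x,u$ cannot be chosen: they depend on the unknown matrix, and complementary slackness decides which equations are seen. We know of no earlier bound below $n$ in this setting.

Sections 2 and 3 prove the first part of Theorem 1. Section 4 prepares the experiments used in Sections 5 and 6, which prove the second and third parts.

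## 2 A lower bound for the number of experiments

The following lemma adapts the usual count of parameters (compare [10, Lemma 2.2]) to reports that also contain inequalities.

**Lemma 1.** *Let $V\subset\mathcal A_\delta$ be a relatively open semialgebraic subset of an affine subspace $\mathcal L$ of dimension $d>k(2m-1)$. Fix a deterministic strategy. Let $Z$ be the set of $A\in V$ for which some sequence of reports to the first $k$ experiments agrees with $A$ and with no other matrix of $V$. Then $Z$ has measure zero in $\mathcal L$.*

**Proof.** There are finitely many sequences of bases. For each of them the experiments and reports are Borel functions of $A$, and uniqueness of the agreeing matrix is a semialgebraic condition on these data. Hence all the sets below are Borel.

We use induction on $k$. For $k=0$ the set $Z$ is empty, since $d>0$.

Let $k\ge1$, and let $(b,c)$ be the first experiment. Fix a basis $B$, and let $Z_B$ be the part of $Z$ arising from sequences that begin with $B$. The matrices of $V$ for which $B$ is optimal form a semialgebraic set. Its boundary in $\mathcal L$ is null, so it suffices to consider its relative interior $V_B$.

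On $V_B$ the map $f:A\mapsto(x_B,u)$ is rational and smooth. A level set $W$ of $f$ is cut out of $V_B$ by the $2m$ linear equations
$$\bar A_Bx_B=b,\qquad u^{\mathrm T}\bar A_B=c_B^{\mathrm T}.$$
These have rank at most $2m-1$, because $u^{\mathrm T}(\bar A_Bx_B)=(u^{\mathrm T}\bar A_B)x_B$; if $x_B=0$ and $u=0$, their rank is zero. So a nonempty $W$ is a relatively open semialgebraic subset of an affine subspace of dimension greater than $(k-1)(2m-1)$. All matrices of $W$ agree with the same first report. By induction, $Z_B\cap W$ is null in $W$.

Outside a proper algebraic subset, $f$ has constant rank and is therefore locally a projection in smooth coordinates. Fubini's theorem shows that $Z_B$ is null. ∎

**Theorem 2.** *For any strategy and almost every $A\in\mathcal A_\delta$, recovery takes at least $\max\{m,\lceil\rho\rceil\}$ experiments with probability one.*

**Proof.** The bound $\lceil\rho\rceil$ follows from Lemma 1 with $V=\mathcal A_\delta$, after integration over the seed.

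After $k<m$ experiments, choose a nonzero $y\in\mathbb R^m$ orthogonal to all the reported $u$. Choose also a nonzero $z\in\mathbb R^n$ orthogonal to the vector of the first $n$ coordinates of each reported $x$. For small $\tau$, the matrix $A+\tau yz^{\mathrm T}$ lies in $\mathcal A_\delta$ and agrees with all the reports. ∎

**Remark.** If only $(B,x)$ or only $(B,u)$ is reported, the level sets in Lemma 1 are given by $m$ equations. The same proof then gives the lower bound $n$. Both variants attain it. In the first, one measures the columns. In the second, the bound is attained when a close approximation to $A$ is known, by the construction of Section 3 with $n$ bases in which each column of $A$ occurs $m$ times. For dual observations alone, the statement in the abstract is meant in this narrower sense: $n$ experiments are always necessary, and we prove sufficiency only given an approximation.

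## 3 Recovery of a matrix that is known approximately

**Problem $I(A^0,\mu)$.** A matrix $A^0\in\mathcal A_\delta$ is given, and the unknown $A$ satisfies $\|A-A^0\|<\mu$ in the Euclidean norm. Find a shortest list of experiments whose reports determine $A$.

**Theorem 3.** *For every $A^0\in\mathcal A_\delta$ and all sufficiently small $\mu>0$, a shortest list has length $k=\max\{m,\lceil\rho\rceil\}$.*

**Proof.** The proof of Theorem 2 applies to any open ball in $\mathcal A_\delta$, so no shorter list exists.

We have $m\le k\le n$ and $m(n-k)\le(m-1)k$. Write down the indices $k+1,\dots,n$, each repeated $m$ times in succession, and deal them cyclically into $k$ sets. Each set receives at most $m-1$ indices, and each index enters $m$ different sets. Add the index $i$ to the $i$th set, and complete it with unit columns to a basis $B_i$.

Choose $u^1,\dots,u^k\in\mathbb R^m$ so that any $m$ of them are independent. Put
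$$b^i=\sum_{j\in B_i}a^0_j,\qquad c^i_j=\begin{cases}(u^i)^{\mathrm T}a^0_j,& j\in B_i,\\ (u^i)^{\mathrm T}a^0_j-1,& j\notin B_i.\end{cases}$$
At $A=A^0$, the basic variables of $B_i$ are positive and the nonbasic dual inequalities are strict. These properties persist for small $\mu$, as does the independence of any $m$ dual vectors. Thus $B_i$ is the only optimal basis of the $i$th experiment.

Each column $j>k$ is found from $m$ independent equations $u^{\mathrm T}a_j=c_j$. After that, $a_i$ is the only unknown column in the $i$th equation $\bar A_{B_i}x_{B_i}=b^i$, and its coefficient is positive. ∎

**Example 1.** Let $m=2$ and $n=3$, so that $k=2$, and let
$$A^0=\frac14\begin{pmatrix}1&1&3\\3&2&1\end{pmatrix},\qquad A=\frac15\begin{pmatrix}1&1&4\\4&3&1\end{pmatrix}.$$
With $u^1=(4,0)$ and $u^2=(0,4)$, the experiments built from $A^0$ and the reports produced by $A$ are as follows.

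| $b$ | $c$ | $x$ | $u$ |
|---|---|---|---|
| $(1,1)$ | $(1,0,3,3,-1)$ | $(1,0,1,0,0)$ | $(11/3,\ 1/3)$ |
| $(1,3/4)$ | $(2,2,1,-1,3)$ | $(0,\ 10/11,\ 45/44,\ 0,0)$ | $(5/11,\ 35/11)$ |

The two equations $u^{\mathrm T}a_3=c_3$ give $a_3=(4/5,1/5)$. The primal equations then give $a_1=(1/5,4/5)$ and $a_2=(1/5,3/5)$.

## 4 Experiments with a prespecified form of the optimal basis

Without an approximation to $A$, we can control the basis only in part. Put
$$K=m!/\delta,\qquad \eta=1/(2mK),\qquad M=3mK.$$
By Cramer's rule, every basis $B$, column $a_j$ and vector $w$ satisfy
$$\|\bar A_B^{-1}a_j\|_\infty\le K,\qquad \|\bar A_B^{-1}w\|_\infty\le K\|w\|_1.\tag{2}$$
The second bound follows from the first applied to the unit columns.

Call $b$ **generic** if it is not in the span of any $m-1$ columns. For generic $b$, every feasible basis has $x_B>0$.

**Lemma 2.** *Let $b\in\operatorname{cone}J$ be generic, $|c_j|\le2$ on $J$, and $c_j=-M$ outside $J$. Then every optimal basis is contained in $J$.*

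**Proof.** Genericity gives $|J|\ge m$. Take an optimal basis of the problem restricted to $J$, with dual vector $u$. By (2), $|u^{\mathrm T}a_j|\le2mK<M$ for all $j$. So $u$ is optimal for the full dual problem, with strict inequalities outside $J$. Every optimal $x$ therefore vanishes outside $J$, and the claim follows from $x_B>0$. ∎

In the next two experiments, the random objective coefficients are independent, uniform, and drawn afresh each time.

**Experiment $P(b,J,p)$**, where $p\notin J$. Use the right-hand side $b$. Draw $c_p$ from $[1,2]$ and $c_j$, $j\in J$, from $[0,\eta]$. Set the other coefficients to $-M$. The experiment **succeeds** if $p\in B\subset J\cup\{p\}$.

**Lemma 3.** *If $b\in\operatorname{cone}J$ is generic, then $P(b,J,p)$ succeeds.*

**Proof.** Lemma 2 gives $B\subset J\cup\{p\}$. If $B\subset J$, then $u^{\mathrm T}a_p\le mK\eta<c_p$, contrary to (1). ∎

**Experiment $E(F,\xi,Q,w)$.** Here $F$ and $Q$ are disjoint sets of columns of $A$, $1\le|F|<m$, and $\|w\|_1\le1$. The vectors $\xi>0$ and $z=\bar A_F\xi$ must be known, although the columns of $F$ need not be. Put
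$$b=z+\varepsilon w,\qquad \varepsilon=\frac{\min_j\xi_j}{7mK^2}.$$
Each entry of $A$ is, up to sign, a maximal minor of $\bar A$ and so exceeds $\delta$. Hence $b>0$. Draw $c_j$ from $[0,\eta]$ on $F$ and from $[-2,-1]$ on $Q$. Set the other coefficients to $-M$. The experiment **succeeds** if $F\subset B\subset F\cup Q$.

**Lemma 4.** *If $b$ is generic and $w\in\operatorname{span}F+\operatorname{cone}Q$, then $E(F,\xi,Q,w)$ succeeds.*

**Proof.** Apply Carathéodory's theorem modulo $\operatorname{span}F$. It expresses $w$ through at most $m$ columns, consisting of $F$ and some columns of $Q$, with nonnegative coefficients on the latter. By (2), all the coefficients are at most $K$ in modulus. Adding $\varepsilon$ times these coefficients to $\xi$ gives a feasible vector supported on $F\cup Q$, of value at least $c_F^{\mathrm T}\xi-2mK\varepsilon$. By Lemma 2, $B\subset F\cup Q$.

Let $x$ be the reported solution and $\sigma=\sum_{j\in Q}x_j$. Then $\bar A_F(x_F-\xi)=\varepsilon w-\bar A_Qx_Q$. Applying (2) to a basis containing $F$, we obtain $\|x_F-\xi\|_\infty\le K(\varepsilon+\sigma)$. Hence
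$$-2mK\varepsilon\le c^{\mathrm T}x-c_F^{\mathrm T}\xi\le m\eta K(\varepsilon+\sigma)-\sigma=(\varepsilon-\sigma)/2 .$$
It follows that $\sigma\le(4mK+1)\varepsilon$ and $\|x_F-\xi\|_\infty\le6mK^2\varepsilon<\min_j\xi_j$. Thus $x_F>0$ and $F\subset B$. ∎

**Lemma 5.** *With probability one, a column that has been basic in $m$ successful experiments is determined by their equations $u^{\mathrm T}a_j=c_j$.*

**Proof.** Condition on $A$ and on everything that precedes the drawing of $c$. For each of the finitely many bases $B$ that would count as a success, $c_B$ has a density, and so does $(\bar A_B^{\mathrm T})^{-1}c_B$. With probability one, all these vectors avoid every proper subspace spanned by earlier dual vectors. Hence the $m$ dual vectors are independent. ∎

All random right-hand sides below are generic with probability one, and we disregard the exceptional null events.

**The basic scheme.** Declare $\lceil\rho\rceil$ columns of $A$ to be $x$-columns and the rest to be $u$-columns. A $u$-column is **active** until it has been measured or has been basic in $m$ successful experiments. Let $J$ denote the current set of active columns.

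The scheme runs in phases. A phase fixes a generic $b$ and repeats $P(b,J,p)$, where $p$ is an $x$-column not yet used in a successful experiment. The phase ends at the first failure, or when $|J|<m$. By Lemma 3, a failure implies $b\notin\operatorname{cone}J$.

A column $p$ is always available. Indeed, each success uses $m-1$ of the $m(n-\lceil\rho\rceil)\le(m-1)\rho$ permitted appearances of $u$-columns. So there have been fewer than $\rho$ successes as long as $J\ne\varnothing$.

After the last phase, measure the active columns and the unused $x$-columns. All $u$-columns are now known by Lemma 5, and each used $x$-column is found from the primal equation of its experiment. Successes and measurements of $x$-columns together take exactly $\lceil\rho\rceil$ experiments. It remains to choose the vectors $b$ and count the other experiments.

## 5 Deterministic recovery and the size of the minors

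**Lemma 6.** *Let $O$ be a convex body of dimension at most $m$ with centroid $g$. Let $a=g+\lambda(y-g)$, where $y\in O$ and $0\le\lambda<1$. Every closed half-space containing $a$ contains at least the fraction $(1-\lambda)^m/e$ of the volume of $O$.*

**Proof.** Grünbaum's theorem [12] states that a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume. Apply it to $(1-\lambda)O+\lambda y\subset O$, whose centroid is $a$. ∎

The upper bound uses the method of centres of gravity, and the lower bound uses a resisting oracle. Both techniques are classical [13].

**Theorem 4.** $k_{\det}\le\lceil\rho\rceil+m+5\ln(m^m/\delta)$.

**Proof.** Let $\Delta=\{b\ge0\mid\mathbf 1^{\mathrm T}b=1\}$. Run the basic scheme while $|J|\ge m$, maintaining a polytope $O$ with $\Delta\cap\operatorname{cone}J\subset O\subset\Delta$. Initially $O=\Delta$. Any set $B$ of $m$ active columns gives
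$$\frac{\operatorname{vol}O}{\operatorname{vol}\Delta}\ge\frac{|\det\bar A_B|}{\prod_{j\in B}\|a_j\|_1}>\frac{\delta}{m^m}.\tag{3}$$

In each phase take $b=g+(y-g)/(20m)$, where $g$ is the centroid of $O$ and $y$ is uniform in $O$. After a failure, perform one more experiment with the same $b$, taking $c=0$ on $J$ and $c=-1$ elsewhere. Since $b\notin\operatorname{cone}J$, the optimal value $u^{\mathrm T}b$ is negative, whereas $u^{\mathrm T}a_j\ge0$ on $J$. Replace $O$ by $\{b'\in O\mid u^{\mathrm T}b'\ge0\}$. The required inclusion is preserved, because $J$ only shrinks.

By Lemma 6, each cut removes at least the fraction $0.95/e>1/3$ of the volume. By (3), there are at most $\log_{3/2}(m^m/\delta)\le2.5\ln(m^m/\delta)$ failures. Each costs two experiments, and fewer than $m$ active columns are measured at the end.

So for each $A$ the stated bound holds for almost every seed. It holds simultaneously for all choices of optimal bases, since there are finitely many sequences of bases of that length. By Fubini's theorem, some fixed seed works for almost every $A$. ∎

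**Theorem 5.** *If $t$ is an integer, $0\le t\le n-1$, and $\delta\le11^{-t}N^{-3m^2}$, then*
$$k_{\det}\ge t+\frac{m(n-t)}{2m-1}\ge\rho+\frac t3 .$$

**Proof.** Fix a deterministic strategy, continued arbitrarily if it stops or if the reports agree with no matrix of $\mathcal A_\delta$. We construct a random matrix while answering its first $t$ experiments. To *draw a column from* a convex body $O$ means to take $g+(y-g)/m$, where $g$ is the centroid of $O$ and $y$ is uniform in $O$.

*The construction.* Initially only the unit columns are fixed, and $O_0=[0,1]^m$. Given the $i$th experiment $(b,c)$, let $p$ be the first unfixed index with the largest $c_p$. Draw $a_p$ from $O_{i-1}$. Report the lexicographically first optimal basis of the problem restricted to the fixed columns, with its vectors $x,u$. Put
$$O_i=\{a\in O_{i-1}\mid u^{\mathrm T}a\ge u^{\mathrm T}a_p\}.$$
After $t$ experiments, draw the remaining columns independently from $O_t$, one after another.

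A column $j$ fixed after the $i$th experiment lies in $O_i$, so $u^{\mathrm T}a_j\ge u^{\mathrm T}a_p\ge c_p\ge c_j$. Hence the final matrix $A$ agrees with all $t$ reports. Since $(1-1/m)^m/e\ge1/(4e)>1/11$, Lemma 6 gives $\operatorname{vol}O_t\ge11^{-t}$.

*The minors.* Let $a$ be drawn from $O$, let $W$ be a proper linear subspace, and put $r=\max_{v\in O}\operatorname{dist}(v,W)$. We claim that
$$\Pr\{\operatorname{dist}(a,W)\le\gamma r\}\le4m^2\gamma\qquad(0<\gamma\le1/2).\tag{4}$$
Choose a unit vector $\theta\perp W$ with $\max_{v\in O}|\theta^{\mathrm T}v|=r$, and let $\ell$ be the width of $O$ along $\theta$. If $\ell<r/2$, then always $|\theta^{\mathrm T}a|>r/2$.

Otherwise, consider a section of $O$ orthogonal to $\theta$, of area $S$. The two cones over it with apexes at the extreme points along $\theta$ have total volume $S\ell/m$. So for uniform $y$ the density of $\theta^{\mathrm T}y$ is at most $m/\ell$, and that of $\theta^{\mathrm T}a$ is at most $m^2/\ell\le2m^2/r$. As $\operatorname{dist}(a,W)\ge|\theta^{\mathrm T}a|$, this proves (4).

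Take $\gamma=N^{-m-2}/2$. Apply (4) to each drawn column and each subspace spanned by at most $m-1$ previously fixed columns. There are at most $N^m$ such pairs, and $4m^2\le N^2$. With probability at least $1/2$, none of the events in (4) occurs.

In that case, take any $m$ columns in the order in which they were fixed. Let $\theta_1,\dots,\theta_m$ be their Gram–Schmidt orthonormalization, and let $d_i$ be the distance of the $i$th column from the span of its predecessors. The bodies $O_i$ are nested, so $|\theta_i^{\mathrm T}v|\le d_i/\gamma$ for all $v\in O_t$. For unit columns this holds because $O_t\subset[0,1]^m$. Thus $O_t$ lies in a box with sides $2d_i/\gamma$, and the modulus of the minor is
$$\prod_i d_i\ge(\gamma/2)^m\operatorname{vol}O_t\ge11^{-t}N^{-m(m+3)}>\delta .$$
Consequently $\Pr\{A\in\mathcal A_\delta\}\ge1/2$.

*The remaining experiments.* Condition on the first $t$ steps. Let $V$ consist of the matrices of $\mathcal A_\delta$ that have the $t$ columns already drawn and whose other columns are interior to $O_t$. All of them agree with the $t$ reports. The set $V$ is semialgebraic and relatively open in an affine subspace of dimension $m(n-t)$, on which $A$ has a conditional density. By Lemma 1, almost surely on the event $A\in\mathcal A_\delta$, at least $m(n-t)/(2m-1)$ further experiments are needed.

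Finally, the columns in their order of drawing have a joint density, and there are finitely many orders. So the law of $A$ is absolutely continuous, and the matrices that admit so long a run form a set of positive measure. ∎

For $\delta\le N^{-6m^2}$ we may take $t=\min\{n-1,\lfloor\ln(1/\delta)/(2\ln11)\rfloor\}$. In this range $m\ln m=O(\ln(1/\delta))$, so Theorem 4 and the bound $k_{\det}\le n$ give the matching upper estimate. For $\delta\le11^{-n}N^{-3m^2}$, taking $t=n-1$ gives $k_{\det}>n-1$. This proves part 2 of Theorem 1.

## 6 Randomized recovery with a number of experiments independent of the minors

We give two strategies, one for small $m$ and one for large $m$. Both use the following observation. Suppose that each phase is *good* with conditional probability at least $1/2$, and that at most $G$ good phases can occur. Then the expected number of phases is at most $2G$.

The first strategy takes $b$ near a centerpoint of a sample; for this use of sampling see [14]. The centerpoint theorem [15, Section 1.4] states that, given $s$ points in $\mathbb R^{m-1}$, there is a point such that every closed half-space containing it contains at least $s/m$ of them.

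**Theorem 6.** $k_{\rm rand}\le\rho+O(m^3\ln^2n)$.

**Proof.** Put $k=\lceil m\log_2n\rceil$ and $s=2mk$. Run the basic scheme, starting a new phase whenever the number $q$ of active columns is at least $s$. Begin the phase by measuring a uniformly random set $S$ of $s$ active columns.

Scale these columns to lie in the simplex $\Delta$, and let $b^0$ be their centerpoint. If $\theta\ne0$ and $\theta^{\mathrm T}b^0\le0$, then $\theta^{\mathrm T}a_j\le0$ for at least $2k$ columns of $S$. Equality holds for at most $m-1<k$ of them. Hence $b^0$ is interior to $\operatorname{cone}S'$ for every $S'\subset S$ with $|S\setminus S'|\le k$.

Draw $b$ uniformly from the intersection of $\Delta$ with all these cones. Then $b$ is generic with probability one. Moreover, every open half-space $\{a\mid\theta^{\mathrm T}a<0\}$ containing $b$ contains more than $k$ columns of $S$.

Consider the open half-spaces bounded by the span of $m-1$ of the $q$ initially active columns. There are at most $2n^{m-1}$ of them. If one of them contains at most $q/(12m)$ of these columns, the probability that it contains at least $k$ columns of $S$ is at most
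$$\binom sk(12m)^{-k}\le(e/6)^k\le n^{-m}.$$
Call the phase good if this happens for none of the half-spaces. Since $n\ge s\ge8$, the phase is good with probability at least $1-2/n\ge1/2$.

Suppose that a good phase ends in failure. Then $|J|\ge m$ and $b\notin\operatorname{cone}J$. Some facet of $\operatorname{cone}J$ bounds an open half-space that contains $b$ and no column of $J$. This half-space contains more than $k$ columns of $S$, hence more than $q/(12m)$ initially active columns. Therefore $|J|\le(1-1/(12m))q$. The same inequality holds if the phase ends with $|J|<m$.

So there are $O(m\ln n)$ phases in expectation. Each adds at most $s+1$ experiments to the basic count $\lceil\rho\rceil$, and fewer than $s$ active columns are measured at the end. ∎

The second strategy measures only $m-1$ columns per phase. It relies on the fact that the span of about $3m/4$ random columns usually passes deep through the cone of all the columns. Put
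$$g=\lceil(m-1)/4\rceil,\qquad h=m-g,\qquad \beta=2^{-17}.$$

**Lemma 7.** *Let $Q$ be a set of $q\ge2m/\beta$ columns of $A\in\mathcal A_\delta$, and let $H$ be a uniformly random $h$-element subset of $Q$. With probability at least $1/2$, every nonzero $\theta\perp\operatorname{span}H$ satisfies $\theta^{\mathrm T}a_j<0$ for more than $\beta q$ columns of $Q$.*

**Proof.** We use the sampling argument of Clarkson and Shor [16]. Put $\nu=\lfloor(m-1)/2\rfloor$, so that $h-\nu\ge m/4$. By McMullen's upper bound theorem [17], a polytope of dimension $m-1$ with at most $r$ vertices has at most $2\binom r\nu$ facets.

Call an $h$-element subset of $T\subset Q$ *exposed in $T$* if some nonzero linear form vanishes on it and is nonnegative on $T$. If $|T|\ge m$, an exposed subset lies in a facet of $\operatorname{cone}T$, and each facet contains exactly $m-1$ columns of $T$. These facets correspond to those of the polytope $\Delta\cap\operatorname{cone}T$. So there are at most $2^m\binom{|T|}\nu$ exposed subsets. The same bound is immediate for $|T|<m$.

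Let $X$ be the number of sets $H$ that violate the conclusion. Form $T$ by keeping each column of $Q$ independently with probability $\pi=m/(\beta q)\le1/2$. Each violating set is exposed in $T$ with probability at least $\pi^h(1-\pi)^{\beta q}\ge\pi^h4^{-m}$. Taking expectations gives
$$X\pi^h4^{-m}\le2^m\binom q\nu\pi^\nu .$$
Since $\binom qh\big/\binom q\nu\ge(q/(2m))^{h-\nu}$, we conclude that
$$X\Big/\binom qh\le8^m(2\beta)^{h-\nu}\le2^{-m}.\qquad∎$$

**Theorem 7.** $k_{\rm rand}\le\dfrac{(m+5)n}{2m-1}+O\Big(m\ln\dfrac{2n}m\Big)$.

**Proof.** For $m\le4$ the first term exceeds $n$, so let $m\ge5$. Write $m-1=g_1+g_2+g_3+g_4$ with $1\le g_i\le g$. Let $Q$ be the current set of columns not yet recovered. Each vector $w$ below is drawn uniformly from $\{\|w\|_1\le1\}$.

Start a new phase whenever $q=|Q|\ge2m/\beta$. Choose a uniformly random ordered set of $m-1$ columns of $Q$, measure them, and remove them from $Q$. Let $H$ consist of the first $h$ of them, and let $H_i\supset H$ consist of the first $m-g_i$. Repeat the following two-step round while $|Q|\ge2m-1$.

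*Step 1.* For $i=1,\dots,4$, draw $w$ and perform $E(H_i,\mathbf 1,Q_i,w)$, where $Q_i=Q\setminus(G_1\cup\dots\cup G_{i-1})$. If the experiment fails, the phase ends. Otherwise put $G_i=B\setminus H_i$, so that $|G_i|=g_i$. Since the columns of $H_i$ are known, so is the vector
$$z_i=\bar A_{G_i}x_{G_i}=b-\bar A_{H_i}x_{H_i},$$
and $x_{G_i}>0$.

*Step 2.* Put $F=G_1\cup\dots\cup G_4$. It consists of $m-1$ unknown columns, and we know a positive combination $\bar A_F\xi=z_1+\dots+z_4$ together with its coefficients. Draw $w$ and set $Q'=Q\setminus F$. Repeat $E(F,\xi,Q',w)$ until it has succeeded $m$ times. After each success, delete from $Q'$ the one column of $B\setminus F$. After a failure, replace $w$ by $-w$.

There is at most one failure in Step 2. Indeed, the hyperplane $\operatorname{span}F$ contains neither $w$ nor any column of $Q'$. By Lemma 4, a failure means that no column of $Q'$ lies on the side of $w$. All of them then lie on the side of $-w$, and every later attempt succeeds.

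By Lemma 5, the $m$ dual vectors determine the columns of $F$. The $m$ primal equations then determine the $m$ columns deleted from $Q'$. Remove all these columns from $Q$. A complete round thus recovers $2m-1$ columns with at most $m+5$ experiments.

Call the phase good if $H$ satisfies the conclusion of Lemma 7. Suppose that a good phase ends with a failure in Step 1. By Lemma 4, the closed convex cone $\operatorname{span}H_i+\operatorname{cone}Q_i$ is not the whole space. So some nonzero $\theta\perp\operatorname{span}H$ is nonnegative on $Q_i$. The set $Q_i$ omits fewer than $m$ columns of the current $Q$. Hence more than $\beta q-m\ge\beta q/2$ columns have been recovered during the phase. This is also true if the phase ends with $|Q|<2m-1$.

The expected number of phases is therefore $O(\ln(2n/m))$. Outside its complete rounds, a phase uses at most $m+3$ experiments. There are at most $n/(2m-1)$ complete rounds in all, and fewer than $2m/\beta$ columns remain to be measured at the end. ∎

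Theorems 2, 6 and 7 give the inequalities in part 3 of Theorem 1. The additive term is $O(n^{3/4}\ln^2n)$ for $m\le n^{1/4}$, and $O(n^{3/4}+m\ln(2n/m))$ otherwise. Both are $o(n)$ as $n/m\to\infty$, while $\rho>n/2$. This completes the proof of Theorem 1.

**Remark.** In Theorems 6 and 7, $\delta$ affects the numbers used in $b$ and $c$, but not the bounds on the number of experiments. We make no claim about stability under noisy reports, and we do not know the exact order of $k_{\rm rand}-\rho$.

## References

1. Erokhin, V.I., Krasnikov, A.S., Volkov, V.V., Khvostov, M.N., Matrix Correction Minimal with respect to the Euclidean Norm of a Pair of Dual Linear Programming Problems, Proc. DOOR 2016, CEUR Workshop Proceedings (2016).
2. Erokhin, V.I., Matrix Correction of a Dual Pair of Improper Linear Programming Problems, Comput. Math. Math. Phys., 47, No. 4, 564–578 (2007).
3. Volkov, V.V., Erokhin, V.I., Krasnikov, A.S., Razumov, A.V., Khvostov, M.N., Minimum-Euclidean-Norm Matrix Correction for a Pair of Dual Linear Programming Problems, Zh. Vychisl. Mat. Mat. Fiz., 57, No. 11, 1788–1803 (2017).
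4. Troutt, M.D., Tadisina, S.K., Sohn, C., Brandyberry, A.A., Linear Programming System Identification, European J. Oper. Res., 161, 663–672 (2005).
5. Chan, T.C.Y., Kaw, N., Inverse Optimization for the Recovery of Constraint Parameters, arXiv:1811.00726 (2018).
6. Ghobadi, K., Mahmoudzadeh, H., Inferring Linear Feasible Regions Using Inverse Optimization, arXiv:2001.00143 (2020).
7. Birge, J.R., Hortaçsu, A., Pavlin, J.M., Inverse Optimization for the Recovery of Market Structure from Market Outcomes: An Application to the MISO Electricity Market, Oper. Res., 65, No. 4, 837–855 (2017).
8. Jabbari, S., Rogers, R., Roth, A., Wu, Z.S., Learning from Rational Behavior: Predicting Solutions to Unknown Linear Programs, arXiv:1506.02162 (2015).
9. Bei, X., Chen, N., Zhang, S., Solving Linear Programming with Constraints Unknown, arXiv:1304.1247 (2013).
10. Halikias, D., Townsend, A., Structured Matrix Recovery from Matrix-Vector Products, arXiv:2212.09841 (2022).
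11. Coleman, T.F., Verma, A., The Efficient Computation of Sparse Jacobian Matrices Using Automatic Differentiation, SIAM J. Sci. Comput., 19, No. 4, 1210–1233 (1998).
12. Grünbaum, B., Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes, Pacific J. Math., 10, 1257–1261 (1960).
13. Nemirovsky, A.S., Yudin, D.B., Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
14. Clarkson, K.L., Eppstein, D., Miller, G.L., Sturtivant, C., Teng, S.-H., Approximating Center Points with Iterative Radon Points, Internat. J. Comput. Geom. Appl., 6, No. 3, 357–377 (1996).
15. Matoušek, J., Lectures on Discrete Geometry, Springer, 2002.
16. Clarkson, K.L., Shor, P.W., Applications of Random Sampling in Computational Geometry, II, Discrete Comput. Geom., 4, 387–421 (1989).
17. McMullen, P., The Maximum Numbers of Faces of a Convex Polytope, Mathematika, 17, 179–184 (1970).
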